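# The exact range of Broyden parameters for global convergence of hybrid trust region methods

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We study trust region methods with updates from the Broyden class, and their simple hybrids with the Gauss–Newton method for nonlinear least squares. Updates are made at accepted steps that pass the safeguard $\|y\|^2\le R\,y^Ts$. Lukšan, Matonoha and Vlček proved that $\liminf\|g_i\|=0$ if the Broyden parameter satisfies $\beta\le Kt/(1+Kt)$, where $t=y^Ts/s^TBs$. We consider a class of steps containing the dog-leg, optimum and truncated conjugate gradient steps. For this class we determine all nondecreasing bounds $\beta\le\varphi(t)$, $0\le\varphi\le1$, that give the same conclusion on every problem with a bounded Jacobian matrix and a Lipschitz gradient. They are those for which
$$\sup_{t>0}\frac{\varphi(t)}t<\infty\qquad\text{and}\qquad\sum_{k\ge2}\frac{\log^2k}{1-\log(1-\varphi(k))}=\infty .$$
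In particular, $1-\exp(-Kt^p)$, $p>0$, is admissible exactly for $p=1$. For the original range of parameters and the same class of steps, we also prove a polynomial bound on the number of iterations.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R^m$ have the Jacobian matrix $J$. We minimize the function $F$, with gradient $g$, given by
$$F(x)=\tfrac12f^T(x)f(x),\qquad g(x)=J^T(x)f(x).$$
The methods generate points $x_i$, trial steps $d_i$ and positive semidefinite matrices $B_i$. The index $i$ denotes values at $x_i$. Global convergence means that some $g_i$ vanishes or $\liminf\|g_i\|=0$.

**Assumption A1** The mapping $f$ is continuously differentiable on an open set $\mathcal D$ containing all segments $[x_i,x_i+d_i]$. Moreover, $\|J\|\le\overline J$ on $\mathcal D$, and $g$ has the Lipschitz constant $L$ on every segment in $\mathcal D$.

Neither convexity nor compactness is required. This is weaker than the corresponding assumption in [9], which asks for compactness and continuous second derivatives.

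Global convergence of quasi-Newton trust region methods is usually derived from the criterion of Powell [11] and Toint [14],
$$\sum_i\frac1{1+\max_{j\le i}\|B_j\|}=\infty. \tag{1}$$
Lukšan, Matonoha and Vlček [9, Theorems 5 and 11] verify (1) for safeguarded Broyden updates and for the simple hybrid methods originating in [1], [6]. They assume $\beta\le Kt/(1+Kt)$, which makes the matrices grow at most linearly. Iteration bounds based on growth rates alone are studied in [7], [5]. For linear growth they give $\exp(O(\varepsilon^{-2}))$ iterations to reach $\|g_i\|<\varepsilon$.

The picture is different for Wolfe line searches on uniformly convex functions. There every constant $\beta\in[0,1)$ gives convergence [10], [3], while the DFP value $\beta=1$ can fail [8].

Let $\varphi:(0,\infty)\to[0,1]$ be nondecreasing and put $\ell(t)=-\log(1-\varphi(t))\in[0,\infty]$. For the methods of Description 1, we prove that the bound $\beta\le\varphi(t)$ guarantees global convergence under Assumption A1 if and only if
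$$\sup_{t>0}\frac{\varphi(t)}t<\infty, \tag{C1}$$
$$\sum_{k=2}^\infty\frac{\log^2k}{1+\ell(k)}=\infty. \tag{C2}$$
So the distance from the DFP value, which is at least $1/(1+Kt)$ in [9], may be as small as $\exp(-Kt)$. In this range the updates permit almost quadratic growth of the matrices, and (1) is no longer available. We show instead that doubling the trace of $B_i$ forces a definite decrease of $F$.

Sufficiency is proved in Section 5. It uses a property (T4) of the steps, which is not assumed in [9] but holds for the dog-leg step used there. Necessity is proved in Section 6.

## 2 Trust region methods

We write
$$Q_i(d)=g_i^Td+\tfrac12d^TB_id,\qquad q_i=-Q_i(d_i),\qquad\rho_i=\frac{F_i-F(x_i+d_i)}{q_i}.$$

**Definition 1.** Let $0\le\omega<1$, $0<\sigma\le1$, $0<\eta_1<\eta_2<1$, $0<\tau_1\le\tau_2<1<\tau_3\le\tau_4$ and $0<\Delta_1\le\overline\Delta$. A trust region method obeys the following rules.

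(T1) $\|d_i\|\le\Delta_i$ and $q_i\ge\frac\sigma2\|g_i\|\min(\Delta_i,\|g_i\|/\|B_i\|)$. If the step is *interior*, i.e. $\|d_i\|<\Delta_i$, then $\|B_id_i+g_i\|\le\omega\|g_i\|$.

(T2) If $\rho_i\ge\eta_1$, the step is accepted and $x_{i+1}=x_i+d_i$. Otherwise $x_{i+1}=x_i$.

(T3) $\Delta_{i+1}\le\min(\tau_4\Delta_i,\overline\Delta)$, and
$$\begin{aligned}\rho_i<\eta_1&\ \Rightarrow\ \tau_1\|d_i\|\le\Delta_{i+1}\le\tau_2\|d_i\|,\\ \eta_1\le\rho_i\le\eta_2&\ \Rightarrow\ \Delta_{i+1}\ge\|d_i\|,\\ \rho_i>\eta_2&\ \Rightarrow\ \Delta_{i+1}\ge\min(\tau_3\|d_i\|,\overline\Delta).\end{aligned}$$

(T4) $d_i^T(B_id_i+g_i)\le0$ and $\min_{\lambda\in\mathbb R}\|g_i+\lambda d_i\|\le\|B_id_i\|$.

Rules (T1)–(T3) cover [9, Definition 1], with or without its cap $\Delta_{i+1}\le\overline\tau\|d_i\|$.

**Remark 1.** The optimum step satisfies (T4), since $(B+\lambda I)d=-g$ with $\lambda\ge0$.

The dog-leg step and the unpreconditioned truncated conjugate gradient step [12] have the form $d=\bar d+p$. Here $\bar d$ minimizes $Q$ on a subspace (possibly $\{0\}$) that is $B$-conjugate to $p$, and $Q$ decreases from $\bar d$ to $d$. Hence $d^T(Bd+g)=p^T(Bd+g)\le0$. Moreover, either $d$ is parallel to $g$, or it differs from the Cauchy point by a vector conjugate to $g$. In the second case $g^TBd=-\|g\|^2$, so $\|Bd\|\ge\|g\|$. Thus (T4) holds for these steps too.

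In Sections 2–5, $C$ and $\kappa$ denote large and small positive constants that may change from line to line. They depend on $n,L,\overline J,F_1,B_1,\varphi$ and the parameters of the method, but not on $i$, $M$ or $\varepsilon$.

Put $\theta=\tau_1(1-\omega)/6$. We call step $i$ *gradient-like* if $\|B_id_i\|<\theta\|g_i\|$, and *expanding* if $\|d_i\|=\Delta_i$ and $\rho_i>\eta_2$. By (T4),
$$q_i\ge-\tfrac12g_i^Td_i\ge\tfrac12d_i^TB_id_i. \tag{2}$$

**Lemma 1.** *Let Assumption A1 hold, $0<\varepsilon\le1/2$ and $M\ge2$. Suppose that $\|g_i\|\ge\varepsilon$ and $\operatorname{Tr}B_i\le M$ for $i<e$.*

*(a) For $i<e$ we have $\rho_i\ge1-L\|d_i\|^2/(2q_i)$. If $\|d_i\|\le\kappa\varepsilon/\sqrt M$, then $\rho_i>\eta_2$.*

*(b) A gradient-like step $i<e$ satisfies $\|d_i\|=\Delta_i$, $-g_i^Td_i\ge(1-\theta)\|g_i\|\|d_i\|$ and $q_i\ge\varepsilon\|d_i\|/3$. It is expanding if $\|d_i\|\le\kappa\varepsilon$.*

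*(c) $\Delta_i\ge\kappa\varepsilon/M$ for $i\le e$, and $e\le CM/\varepsilon^2$.*

**Proof** (a) Since $B_i\succeq0$, we have $F(x_i+d_i)-F_i\le-q_i+L\|d_i\|^2/2$. By (T1), it follows that $1-\rho_i\le(L/\sigma)\max(\|d_i\|/\varepsilon,\,M\|d_i\|^2/\varepsilon^2)$.

(b) We have $\|B_id_i+g_i\|>\omega\|g_i\|$, so the step is not interior. The angle between $d_i$ and $-g_i$ is acute, and its sine is less than $\theta$ by (T4). Now use (2) and (a).

(c) The radius can decrease only after an interior step, where $\|d_i\|\ge(1-\omega)\varepsilon/M$, or after a rejected step, where $\|d_i\|\ge\kappa\varepsilon/\sqrt M$. Since always $\Delta_{i+1}\ge\tau_1\|d_i\|$, the first claim follows.

Each accepted step therefore reduces $F$ by at least $\kappa\varepsilon^2/M$. So the number $S$ of accepted steps is at most $CM/\varepsilon^2$. The number $S'$ of rejected steps satisfies $\kappa\varepsilon/M\le\Delta_1\tau_4^S\tau_2^{S'}$, which gives $S'\le CM/\varepsilon^2$. □

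## 3 Variable metric and simple hybrid methods

For an accepted step we omit the index and write
$$s=d_i,\quad y=g_{i+1}-g_i,\quad b=y^Ts,\quad c=s^TBs,\quad t=\frac bc,\quad p=\frac{Bs}{\sqrt c},\quad u=\frac y{\sqrt b}.$$
The scaled Broyden update is
$$B_+=\frac1\gamma\left[B-pp^T+\beta\Big(p-\frac u{\sqrt t}\Big)\Big(p-\frac u{\sqrt t}\Big)^T\right]+uu^T. \tag{3}$$
The values $\beta=0$ and $\beta=1$ give the BFGS and DFP updates. Note that $B\succeq pp^T$ and $B_+s=y$. If $Bs=0$, we put $p=0$ and $\beta=0$ as in [9], and formally $t=1$.

**Description 1.** Let $B_1\succeq0$, $R>0$, $\overline\gamma\ge1$ and $0<\vartheta\le\infty$. In a method satisfying Definition 1, the matrix $B_{i+1}$ is given by the first applicable rule.

1. If the step is rejected, then $B_{i+1}=B_i$.
2. If $(F_i-F_{i+1})/F_i\ge\vartheta$, then $B_{i+1}=J_{i+1}^TJ_{i+1}$ (a *restart*).
3. If $b_i>0$ and $\|y_i\|^2\le Rb_i$, then (3) is used with $1\le\gamma_i\le\overline\gamma$ and $\beta_i\le\varphi(t_i)$ (an *update*). Negative $\beta_i$ are allowed if $B_{i+1}\succeq0$.
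4. Otherwise $B_{i+1}=B_i$.

The choice $B_1=J_1^TJ_1$ gives the simple hybrid method with the basic strategy of [9]. The choice $\vartheta=\infty$ gives the variable metric method.

In this section and the next, we assume that $\varphi(t)\le Kt$ and $\varphi(t)<1$ for all $t$. We use the notation
$$D=(1-\max(\beta,0))\|p\|^2,\qquad W_M(t)=1+\min\left(\frac{\varphi(t)}{t(1-\varphi(t))},\sqrt{\frac M{1+t}}\right).$$

**Lemma 2.** *Consider an update with $\operatorname{Tr}B\le M$, and put $T_0=4(4\overline\gamma)^{2n}$.*

*(a) $\operatorname{Tr}B_+-\operatorname{Tr}B+D/2\le CW_M(t)$.*

*(b) If $\beta\ge1/2$, $t\ge T_0$ and $0<\mu\le c/\|s\|^2$, then $\det(B_++\mu I)\ge\sqrt t\,\det(B+\mu I)$.*

**Proof** (a) Replacing a negative $\beta$ by zero, and then $\gamma$ by one, does not reduce the trace. Since $\|u\|^2\le R$ and $\beta\le Kt$, the left-hand side is at most
$$(1+K)R+\Big[2\beta\|p\|\sqrt{R/t}-\tfrac12(1-\beta)\|p\|^2\Big].$$
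Maximization over $\|p\|$ bounds the bracket by $2R\beta^2/(t(1-\beta))$. The bracket is also at most $2\sqrt{(1+K)RM/(1+t)}$, because $\|p\|^2\le M$ and $\beta^2(1+t)/t\le1+K$.

(b) Any two vectors satisfy $(p-w)(p-w)^T\succeq\frac12pp^T-ww^T$. Hence
$$\gamma B_+\succeq B-\tfrac34pp^T+\Big(1-\frac1{2t}\Big)uu^T\succeq\tfrac14(B+uu^T).$$
By the Cauchy–Schwarz inequality,
$$\frac{\det(B+\mu I+uu^T)}{\det(B+\mu I)}\ge u^T(B+\mu I)^{-1}u\ge\frac{(u^Ts)^2}{c+\mu\|s\|^2}\ge\frac t2 .$$
So the determinant is multiplied by at least $(4\overline\gamma)^{-n}t/2\ge\sqrt t$. □

## 4 Growth of the Hessian approximations

The idea of following the trace and the determinant together comes from line search theory [10], [3]. Here no Wolfe condition is available, and $\det B_i$ can be arbitrarily small. We therefore use the shifted determinant, and only to count the updates that are close to DFP.

Let $e(M)$ be the first index with $\operatorname{Tr}B_i>M$. For one refinement we shall also use the condition

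(T5) Every step with $\|d_i\|=\Delta_i$ attains at least a fixed positive fraction of the largest decrease of $Q_i$ in the trust region.

**Lemma 3.** *Consider a method from Description 1 under Assumption A1. There is a constant $C_0$ with the following property. Let $0<\varepsilon\le1/2$, $M\ge2$ and $G$ satisfy*
$$G\ge\log\frac M\varepsilon\cdot\sup_{t>0}\frac{W_M(t)}{\log(2+t)},\qquad M\ge C_0G\log M. \tag{4}$$
*If $e(M)<\infty$ and $\|g_i\|\ge\varepsilon$ for $i<e(M)$, then*
$$F_{e(M/2)}-F_{e(M)}\ge\frac{\kappa\varepsilon^2M}{GH},\qquad H=\max(G,\sqrt M). \tag{5}$$
*In the special case where $\varphi(t)=Kt/(1+Kt)$ and (T5) holds, one can take $H=G$.*

**Proof** By (4), $G\ge2$, and $M$ is large if $C_0$ is large. Also $W_M\le G$: use (4) for $t\le M$, and $W_M(t)\le2$ for $t>M$.

A restart gives a trace at most $n\overline J^2$. An update of a matrix with trace at most $M$ adds at most $C\sqrt M$. Put $e=e(M)$. Let $i_0$ be the last index in $[e(M/2),e]$ whose matrix arose by a restart, or $e(M/2)$ if there is none. Then $\operatorname{Tr}B_{i_0}\le3M/4$ and $M<\operatorname{Tr}B_e\le2M$, and no step in $[i_0,e)$ causes a restart.

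We divide the set $U$ of updates in $[i_0,e)$ into three parts:

- $U_0$ contains the gradient-like steps;
- $U_1$ contains the other steps with $\beta_i\le1/2$ or $t_i\le T_0$;
- $U_2$ contains the rest.

Put $N=1+|U_0|+|U_1|$.

(a) We first prove that
$$\frac M4+\frac12\sum_{i\in U}D_i\le CNG. \tag{6}$$
Let $\mu=\theta^2\varepsilon^2/(M\overline\Delta^2)$. For $i\in U_2$ we have $c_i\ge\|B_id_i\|^2/M\ge\mu\|d_i\|^2$, so Lemma 2(b) applies. The numbers $\log\det(B_i+\mu I)$, $i_0\le i\le e$, lie in the interval $[n\log\mu,\,n\log(2M+\mu)]$, whose length is at most $C\log(M/\varepsilon)$. Only the $N-1$ updates outside $U_2$ can decrease them. Hence
$$\sum_{i\in U_2}\log t_i\le CN\log(M/\varepsilon),$$
and (4) gives $\sum_{U_2}W_M(t_i)\le CNG$. Each remaining update has $W_M(t_i)\le G$. Summing Lemma 2(a) over $U$, we obtain (6).

(b) Let $\delta=\kappa_0\varepsilon/H$, where $\kappa_0$ is small. The constants $C,\kappa$ below do not depend on $\kappa_0$. We show that
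$$\#\{i\in U_0:\|d_i\|\le\delta\}\le C\frac\delta\varepsilon\sum_{l\in U}D_l+C\log M. \tag{7}$$
Every step $i$ counted here is expanding by Lemma 1(b). If all steps in $[i_0,i]$ are expanding, then $\delta\ge\Delta_i\ge\tau_3^{i-i_0}\kappa\varepsilon/M$. At most $C\log M$ indices are of this kind.

Otherwise let $j$ be the last non-expanding step in $[i_0,i)$. Since $\delta<\overline\Delta$, backward induction gives
$$\tau_1\|d_j\|\le\Delta_{j+1},\qquad\tau_3\Delta_k\le\Delta_{k+1}\quad(j<k<i). \tag{8}$$
So the steps $j,\dots,i$ have total length at most $C\delta$, and the gradients $g_j,\dots,g_i$ differ by at most $\theta\varepsilon$. Let $l$ be the first element of $U$ in $[j,i]$. Then $B_l=B_j$. We claim that $l\notin U_0$.

Suppose that $l\in U_0$. Then step $l$ is expanding, so $l>j$ and $\tau_1\|d_j\|\le\|d_l\|$.

Step $j$ must be interior. If $H\ge\sqrt M$, this holds because $\rho_j>\eta_2$ by Lemma 1(a). In the special case, let $\tilde d$ be the point of the segment $[0,d_l]$ with norm $\tau_1\|d_j\|$. Convexity of $Q_l$ and Lemma 1(b) give
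$$-Q_j(\tilde d)\ge-Q_l(\tilde d)-\theta\varepsilon\|\tilde d\|\ge\varepsilon\|\tilde d\|/6 .$$
If $\|d_j\|=\Delta_j$, then (T5) gives $q_j\ge\kappa\varepsilon\|d_j\|$. Step $j$ would then be expanding by Lemma 1(a), which is excluded.

Now let $v=d_l/\|d_l\|$. Using Lemma 1(b), and (T1) at step $j$, we get
$$(1-\theta)\|g_l\|\le-g_l^Tv\le\theta\|g_l\|+\omega\|g_j\|+d_j^TB_lv\le\Big(\theta+\omega(1+\theta)+\frac\theta{\tau_1}\Big)\|g_l\|.$$
Thus $1-\omega\le4\theta/\tau_1$, contrary to the definition of $\theta$. This proves the claim.

Consequently $l<i$, $\|B_ld_l\|\ge\theta\varepsilon$ and $\|p_l\|^2\ge\theta\varepsilon/\|d_l\|$. We deduce that
$$D_l\ge\kappa\varepsilon/\|d_l\|. \tag{9}$$
Indeed, if $H\ge\sqrt M$, then $t_l\le LM\|d_l\|^2/(\theta\varepsilon)^2\le1$, so $\beta_l\le\varphi(1)<1$. In the special case $D_l\ge\|B_ld_l\|^2/(c_l+Kb_l)$, where both $c_l$ and $b_l\le L\|d_l\|^2$ are at most $\|B_ld_l\|\|d_l\|$.

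By (8), $\tau_3^{i-l-1}\tau_1\|d_l\|\le\delta$. So the number of indices $i$ leading to a given $l$ is at most $C\delta/\|d_l\|$. By (9), this is at most $C\delta D_l/\varepsilon$, and (7) follows.

(c) Call $i\in U_0\cup U_1$ *cheap* if $q_i<\varepsilon\delta/3$. The cheap elements of $U_0$ are counted in (7), by Lemma 1(b). For a cheap $i\in U_1$, inequality (2) gives
$$D_i\ge\min\big(\tfrac12,1-\varphi(T_0)\big)\frac{\theta^2\varepsilon^2}{2q_i}\ge\frac{\kappa\varepsilon}\delta .$$
By (6) and (7), there are therefore at most $C\kappa_0N+C\log M$ cheap steps. Fix $\kappa_0$ so that $C\kappa_0\le1/2$.

By (6) and (4), $N\ge\kappa M/G\ge\kappa C_0\log M$. If $C_0$ is large, at least $N/4$ steps in $U_0\cup U_1$ are not cheap. Each of them reduces $F$ by at least $\eta_1\varepsilon\delta/3$, which gives (5). □

## 5 Global convergence

**Theorem 1.** (Global convergence) *Let $\varphi:(0,\infty)\to[0,1]$ be nondecreasing and satisfy (C1) and (C2). Then every method from Description 1 is globally convergent under Assumption A1.*

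**Proof** Condition (C2) and monotonicity imply $\varphi<1$, so Lemma 3 is applicable. Suppose that $\|g_i\|\ge\varepsilon$ for all $i$, where $0<\varepsilon\le1/2$. In this proof the constants may depend on $\varepsilon$. By Lemma 1(c), $e(M)$ is finite for every $M$.

(a) Let $M=2^j$ with $j$ large. Let $T_j$ be the largest integer $k\in[2,j]$ with $\ell(k)\le j/8$. Then $W_M(t)\le1+K\exp(j/8)$ for $t\le T_j$, and $W_M(t)\le1+\sqrt{M/T_j}$ for $t>T_j$. Since $\exp(1/8)<\sqrt2$, conditions (4) hold for large $j$ with
$$G=\frac{Cj}{\log T_j}\sqrt{\frac M{T_j}}\ \ge\ \sqrt M .$$
Lemma 3 gives
$$F_{e(2^{j-1})}-F_{e(2^j)}\ge\kappa\frac{T_j\log^2T_j}{j^2}\ge\frac\kappa{j^2}\sum_{k=2}^{T_j}\log^2k .$$

(b) We sum over $j$. A given $k$ occurs for all large $j$ with $j\ge\max(k,8\ell(k))$. Since $F\ge0$, we obtain
$$\sum_{k\ge2}\frac{\log^2k}{k+\ell(k)}<\infty .$$
If $\ell(k)>k$ for all large $k$, this contradicts (C2). Otherwise $\ell(k)\le k$ for infinitely many $k$. For each such large $k$, the terms with indices in $[k/2,k]$ add up to at least $\frac14\log^2(k/2)$, which is again a contradiction. □

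**Theorem 2.** (Number of iterations) *Let Assumption A1 hold, $\varphi(t)=Kt/(1+Kt)$ and $0<\varepsilon\le1/2$. Every method from Description 1 reaches $\|g_i\|<\varepsilon$ within $C\varepsilon^{-6}\log^2(1/\varepsilon)$ iterations. If (T5) holds, as it does for the optimum step, then $C\varepsilon^{-4}\log^2(1/\varepsilon)$ iterations suffice.*

**Proof** Here $W_M\le1+K$, so we can take $G=C\log(M/\varepsilon)$. Let $M=A\varepsilon^{-4}\log^2(1/\varepsilon)$ with a large constant $A$. Then $G\le C\log A\,\log(1/\varepsilon)\le\sqrt M$, and (4) holds.

The right-hand side of (5) is at least $\kappa\sqrt A/\log A$, which exceeds $F_1$ for large $A$. Hence the trace cannot exceed $M$ before a gradient with norm less than $\varepsilon$ is found. Lemma 1(c) now gives the first bound. Under (T5), the same argument applies with $H=G$ and $M=A\varepsilon^{-2}\log^2(1/\varepsilon)$. □

## 6 Necessity of the conditions

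In this section $n=2$. We fix any method from Description 1 with $\gamma_i=1$, $\beta_i=\varphi(t_i)$ and the cap $\Delta_{i+1}\le\overline\tau\|d_i\|$. We assume that it takes the Newton step $-B_i^{-1}g_i$ when this step is feasible, and a boundary step otherwise. The dog-leg method of [9] is an example.

As in [4], [8], we first prescribe the values $F_i$ and $g_i$ along the iterations and then interpolate them. All steps will have $\rho_i>\eta_2$.

**Remark 2.** It suffices to construct a function $F$ that is bounded below, for the method without restarts and with some $B_1\succ0$. Indeed, add a large constant to $F$ and put
$$\psi(x)=\Big(B_1-\frac{g_1g_1^T}{2F_1}\Big)^{1/2}\sin(x-x_1),\qquad f=\Big(\sqrt{2F-\|\psi\|^2},\ \psi\Big),$$
where the sine acts on components. Then $F=\frac12f^Tf$ and $J_1^TJ_1=B_1$, and no restart occurs. The mapping $f$ is as smooth as $F$, and $J$ is bounded wherever $g$ is.

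We represent the matrix, the gradient and a step in the form
$$B=M\begin{pmatrix}1&v\\v&v^2\end{pmatrix}+\begin{pmatrix}0&0\\0&\lambda\end{pmatrix},\qquad g=(a,\ av-w),\qquad d=(z-v\delta,\ \delta),$$
with $M,\lambda>0$. We call $\delta$ the *advance* of the step. Then
$$Q(d)=az+\tfrac12Mz^2-w\delta+\tfrac12\lambda\delta^2,\qquad c=Mz^2+\lambda\delta^2. \tag{10}$$
The Newton step has $z=-a/M$ and $\delta=w/\lambda$.

For $\delta\ne0$, we may prescribe $\xi\in\mathbb R$ and $b>0$ and put
$$y=\xi(1,v)+\big(0,\ (b-\xi z)/\delta\big). \tag{11}$$
Then $y^Td=b$ and $a_+=a+\xi$. If the safeguard holds, the update gives
$$M_+=M-\frac{(Mz)^2}c+\frac{\xi^2}b+\beta c\Big(\frac\xi b-\frac{Mz}c\Big)^2, \tag{12}$$
$$v_+=v+\frac{\xi/M_+-z}\delta,\qquad\lambda_+\delta^2=b-\frac{\xi^2}{M_+},\qquad w_+\delta=-g^Td-b+\frac{a_+\xi}{M_+}. \tag{13}$$
Formula (12) is the first diagonal entry of (3). Formulas (13) follow from $B_+d=y$ and $g_+^Td=g^Td+b$.

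**Theorem 3.** *If (C1) fails, there is a problem with $f\in C^\infty$ and $F$ coercive on which the method, started with $B_1=J_1^TJ_1$, converges to a nonstationary point. Every step is accepted and followed by an update. If $\varphi$ is a positive constant and the dog-leg step is used, the same happens for some convex coercive $F$ with a Lipschitz gradient.*

**Proof** (a) Put $h_k=\Delta_1/(2k^2)$. The iterations form cycles of two steps. Cycle $k$ starts with an interior Newton step $s$ with advance $h_k$, and we write $\hat c_k=s^TBs$.

We shall ensure that $\hat c_{k+1}\le2\hat c_k/3$. We shall also ensure that, during cycle $k$, $a$ grows by at most $\hat c_k$ and $v$ changes by at most $2\hat c_k/h_k$. We start with $a=1$, $v=0$, $w=\lambda h_1$, with $M$ large and $\lambda$ small. Then $\sum\hat c_k/h_k^2$ is as small as we wish, so that $1\le a\le2$ and $|v|\le1$ throughout.

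In cycle $k$ we choose a sufficiently small $t$ from a sequence along which $t\to0$ and $\varphi(t)/t\to\infty$. The symbol $o(1)$ refers to this limit, with the earlier cycles fixed.

In the first step take $b=t\hat c_k$ and $\xi=\sqrt{Rb}/2$. Since $|z|\le\hat c_k$, formula (11) gives $\|y\|\le(\sqrt2+\hat c_k/h_k+o(1))\xi<2\xi$. So the update is made. By (12) and (13),
$$M_+\ge\frac{R\varphi(t)}{4t}\to\infty,\qquad\lambda_+\to0,\qquad w_+\to\frac{\hat c_k}{h_k},\qquad v_+\to v+\frac a{Mh_k}.$$

The next Newton step is thus infeasible. The second step $d$ lies on the boundary, with $\|s\|\le\|d\|\le\overline\tau\|s\|$. From $Q(d)<0$ and (10), its coordinates satisfy $z=o(1)$ and $w_+\delta>-a_+^2/(2M_+)=o(1)$. Up to $o(1)$, both $s$ and $d$ are multiples of $(-v_+,1)$. Hence
$$h_k-o(1)\le\delta\le\overline\tau h_k+o(1),\qquad-g_+^Td=\hat c_k\delta/h_k+o(1).$$

In this step take $\xi=0$ and $b=-g_+^Td\cdot\delta/(\delta+h_{k+1})$. Then $\|y\|^2/b\le2\hat c_k/h_k^2<R$, so the update is made. By (T4), $b/c\ge1/3$, so (12) multiplies $M_+$ by at least $\varphi(1/3)>0$. By (13), $v$ changes by $o(1)$, the new Newton step has advance exactly $h_{k+1}$, and
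$$\hat c_{k+1}=\frac{\hat c_k}{h_k}\cdot\frac{h_{k+1}^2}{\delta+h_{k+1}}+o(1)\le\tfrac23\hat c_k .$$
This Newton step is shorter than $d$, and so it is interior.

In both steps $0<b_i\le-g_i^Td_i$. We put $F_{i+1}=F_i+g_i^Td_i+\alpha b_i$ with $\alpha=(1-\eta_2)/2$. Since $q_i\le-g_i^Td_i$, we get $\rho_i\ge1-\alpha>\eta_2$.

(b) Since $\sum h_k<\infty$, the points converge to some $x_*$. In cycle $k$, the quantities $\|y_i\|$, $|g_i^Td_i|$ and $F_i-F_{i+1}$ are $O((3/4)^k)$. So $F_i\to F_*$ and $g_i\to g_*$, where $g_*\ne0$ because $a\ge1$.

Let $A(x)=F_*+g_*^T(x-x_*)$. Summing the tails shows that $F_i-A(x_i)$ and $g_i-g_*$ are $O((3/4)^k)$. All advances in cycle $k$ exceed $h_k/2$. So the balls with centres $x_i$ and radii $r_i=\kappa h_k$ are disjoint for small $\kappa$. Let $\chi$ be a smooth function supported in the unit ball and equal to one near zero. The series
$$F(x)=A(x)+\sum_i\chi\Big(\frac{x-x_i}{r_i}\Big)\big[F_i-A(x_i)+(g_i-g_*)^T(x-x_i)\big]$$
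converges uniformly with all derivatives, and it interpolates the data. We add a smooth function of quadratic growth that vanishes on a ball containing the iterates, and use Remark 2.

(c) Let $\varphi\equiv\beta>0$ and let the dog-leg step be used. In the second step of a cycle we have $g^T(1,v)\ge1/2$. So the Cauchy point has norm $O(1/M)$ and coordinate $z\in[-C/M,0)$. The dog-leg step lies between the Cauchy and Newton points. Thus $z\in[-C/M,0)$ in every step.

Write $d_i=\delta_i(-\pi_i,1)$. By (13), $v_i<\pi_i\le v_{i+1}$. From $y_l=B_{l+1}d_l$ we get
$$y_l^Td_i/\delta_i=\xi_l(v_{l+1}-\pi_i)+\lambda_{l+1}\delta_l. \tag{14}$$
This is positive if $i\le l$ or $\xi_l=0$.

Now let $l$ be the first step of cycle $k$. We require in addition that the number $1/(M_{l+1}h_{k+1})$ be at least halved from each cycle to the next. Summing (13), we get $0\le\pi_i-v_{l+1}\le C/(M_{l+1}h_{k+1})$ for all $i>l$. Since $M_{l+1}\ge R\beta/(4t)$, the first term in (14) is $O(t^{3/2})$. The second term equals $(1+o(1))t\hat c_k/h_k$. So for small $t$ we have $y_l^Td_i\ge0$ for all $l$ and $i$.

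Let $i<j$ and $S=b_i+\dots+b_{j-1}$. Summation over the steps $i,\dots,j-1$ now gives
$$F_j-F_i-g_i^T(x_j-x_i)\ge\alpha S,\qquad F_i-F_j-g_j^T(x_i-x_j)\ge(1-\alpha)S .$$
Moreover, $\|g_j-g_i\|^2\le CS$. For $j=i+1$ this is the safeguard. Otherwise, let step $i$ belong to cycle $k$. Then $S$ includes the second step of that cycle, so $S\ge\hat c_k/3$, while $\sum_{l\ge i}\|y_l\|\le\sum_{l\ge i}\sqrt{Rb_l}\le C\sqrt{\hat c_k}$.

Hence $F_j\ge F_i+g_i^T(x_j-x_i)+\kappa\|g_j-g_i\|^2$ for all $i,j$. By [2], data satisfying such an inequality on an arbitrary set extend to a convex function with a Lipschitz gradient. We add the squared distance to a ball containing the iterates and use Remark 2. □

**Theorem 4.** *If (C2) fails, there is a problem satisfying Assumption A1 with $\mathcal D=\mathbb R^2$ on which the method, started with $B_1=J_1^TJ_1$, has $\|g_i\|\ge1$ for all $i$.*

**Proof** (a) *Parameters.* The iterations again form cycles. Suppose that a cycle starts with $P\le M<2P$, where $P=2^j$. We begin with a large $j$, and asymptotic symbols refer to $j\to\infty$.

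Let $T=T_j$ be the least integer $k\ge\max(12,2\overline\Delta^{1/2})$ with $\ell(k)\ge j$. The series $\sum1/(1+\ell(k))$ converges and has monotone terms, so $\ell(k)/k\to\infty$. Thus $T\le j$. Put $\Lambda=128/\sqrt R$, $\tau=\sqrt{\tau_3}$, $h_0=\Delta_1/2$ and
$$r=\Big\lfloor\frac j{20\log T}\Big\rfloor,\quad G=r\sqrt{\frac PT},\quad h_k=\frac{h_0}{T^k}\ \ (1\le k<r),\quad h_r=h_0\sqrt{\frac{TG}{\Lambda P}} .$$
Then $G=P^{1/2+o(1)}$ and $h_r=P^{-1/4+o(1)}\le h_{r-1}/T$.

A cycle starts with a Newton step of advance $h_1$ and with $\lambda h_1^2\le1/P$. Initially $a=3/2$ and $v=0$. We always put $F_{i+1}=F_i-q_i$, so $\rho_i=1$. We use the induction hypotheses
$$P/2\le M\le3P,\qquad1\le a\le2,\qquad|v|\le1, \tag{15}$$
which are confirmed in (c) and (d).

In an *idle step* with advance $\delta$, we keep $B$ and choose the advance $\delta'\in(0,\min(\tau|\delta|,h_0)]$ of the next Newton step. The new gradient is given by $w'=\lambda\delta'$ and $a'=a\pm|\delta|/T^2$, with the sign pointing towards $3/2$. Part (c) shows that the method does skip this update.

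(b) *One cycle.* We first make $r$ blocks of four Newton steps. Block $k$ starts with advance $h_k$ and $\lambda h_k^2\le1/P$, so $1/(3P)\le c\le9/P$. In its first step take $b=Tc$ and $\xi=\sqrt{Rb}/2$. Since $1-\varphi(T)\le1/P$, formula (12) gives $M_+-M=\beta a\sqrt{R/b}+O(1)$. Therefore
$$\tfrac14\sqrt{RP/T}\le M_+-M\le C\sqrt{P/T}. \tag{16}$$
As $\xi/M_+=o(c)$, formulas (13) give $\lambda_+h_k^2=(1-o(1))b$. They also show that the next advance is $-(1-\zeta)h_k$, where $\zeta=(1+o(1))/T$.

The other three steps are idle, with advances $-(1-\zeta)h_k$, $2h_k/3$ and $2h_k/3$. For $k<r$ we have $\lambda_+h_{k+1}^2\le b/T^2\le1/P$, so the next block can start.

After block $r$ we have $\Lambda/(4G)\le\lambda h_0^2\le10\Lambda/G$. We continue with idle steps, choosing $\delta'=\min(\tau\delta,h_0)$, until the advance equals $h_0$.

The step with advance $h_0$ is the *reset step*. It has $\Lambda/(4G)\le c\le11\Lambda/G$, and we take $\xi=0$ and $b=P^{-2}$. By (12), $M$ decreases by at most $a^2/c\le\sqrt R\,G/8$. By (13), $\lambda_+=b/h_0^2$ and $w_+=(c-b)/h_0$.

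The following Newton step is infeasible, so the method takes a boundary step with $h_0\le\|d\|\le\overline\Delta$. From $Q(d)<0$ and (10), we get $z=O(1/G)$, and hence $|\delta|\ge h_0/2$. We also get $w_+\delta>-4/P$, which forces $\delta>0$. We make this step idle and choose $\delta'$ to be the first advance of the next cycle. The required bound on $\lambda$ holds because $\lambda=O(P^{-2})$.

(c) *Consistency with the method.* The Newton steps have $|z|\le4/P$, $\lambda=O(1/G)$ and $|\delta|\ge h_r/2$. Together with the bounds for the boundary step, this shows that every step satisfies
$$|z|+|w\delta|+\lambda\delta^2\le P^{-1/3}\delta^2. \tag{17}$$

In an idle step, $y=(a'-a)(1,v)-(0,w'-w)$. By (17), $y^Td=O(P^{-1/3}\delta^2)$, whereas $\|y\|^2\ge\delta^2/j^4$. So the safeguard fails, as required.

In the first step of a block, (11) gives $\|y\|\le(\sqrt2+o(1))\xi$. In the reset step, $\|y\|^2/b=b/h_0^2$. So the safeguard holds in both cases.

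In block $k$ we have $\xi=o(h_k/T^2)$. The next idle step therefore moves $a$ towards $3/2$ by more than $\xi$. No idle step moves $a$ by more than $1/4$. Hence $|a-3/2|\le1/4$ after every idle step, and $1\le a\le2$ throughout.

By (17), each step has length $(1+o(1))|\delta|\sqrt{1+v^2}$, and $v$ changes by $o(1)$ per step. Since $\tau<\tau_3$ and $\sqrt2h_0<\Delta_1$, all prescribed Newton steps are interior.

(d) *Summation over the cycles.* By (16) and the estimate for the reset step, $M$ varies by $O(G)=o(P)$ within a cycle and gains at least $\sqrt R\,G/8$ over it. So there are $O(P/G)$ cycles with a given $j$.

Each update changes $v$ by $O(1/(Ph_r))=P^{-3/4+o(1)}$. The total variation of $v$ for a given $j$ is thus at most $P^{-1/4+o(1)}$. This is summable over $j$, and (15) follows if the initial $j$ is large.

The blocks of one cycle reduce $F$ by $O(rT/P)$. The subsequent idle Newton steps have $q_i=a^2/(2M)+\lambda\delta^2/2$ with geometrically growing $\delta$, so they contribute $O(j/P+1/G)$. The last two steps contribute $O(1/G)$. A cycle therefore reduces $F$ by $O(1/G)$. Since $P/G^2=T/r^2$, the total decrease is at most
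$$C\sum_j\frac{T_j\log^2T_j}{j^2}\le C\sum_j\frac1{j^2}\sum_{2\le k<T_j}\log^2k\le C+C\sum_{k\ge2}\frac{\log^2k}{1+\ell(k)}<\infty .$$
For the second inequality, note that $k<T_j$ implies $\ell(k)<j$, except for finitely many $k$. So the sequences $F_i$ and $g_i$ are bounded, and $\|g_i\|\ge a\ge1$.

(e) *Interpolation.* We claim that for all $i,l$,
$$\|g_l-g_i\|\le C\|x_l-x_i\|,\qquad|F_l-F_i-g_i^T(x_l-x_i)|\le C\|x_l-x_i\|^2. \tag{18}$$
It suffices to consider $i<l$. Split the path into pieces, each of which is a block or a single step outside the blocks. Relative to its start, the points of block $k$ have second coordinates $h_k$ times
$$0,\quad1,\quad\zeta,\quad\zeta+\tfrac23,\quad\zeta+\tfrac43 .$$
So every piece starts at its smallest second coordinate and ends at its largest. Any two of its points differ in this coordinate by at least $1/(CT)$ times the length of the piece.

If a reset step or a boundary step lies between $x_i$ and $x_l$, then $\|x_l-x_i\|\ge h_0/2$, and (18) follows from boundedness. Otherwise both points belong to one cycle. The length $S$ of the path between them then satisfies $S\le CT\|x_l-x_i\|$. Each step of this path has $\|y\|\le C\|d\|/T^2$ and, by (17), $F_+-F-g^Td=c/2\le C\|d\|^2/T^2$. Summing, we bound the left-hand sides of (18) by $CS/T^2$ and $CS^2/T^2$. This proves (18).

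The second coordinates of the points $x_i$ tend to infinity, so these points form a closed set. By Whitney's extension theorem [13, Chapter VI, Theorem 4], bounded data satisfying (18) on a closed set extend to a bounded function with a bounded Lipschitz gradient. Remark 2 completes the proof. □

**Remark 3.** The construction in (a)–(c) and the verification of (15) use only $T_j\le j$. They therefore apply also to the admissible bound $\varphi(t)=1-\exp(-t)$, where they produce safeguarded updates with $\|B_i\|=i^{2-o(1)}$. In that case the values $F_i$ are unbounded below. So Theorem 1 cannot be obtained from (1) by estimating the update formula alone.

Theorems 1, 3 and 4 together give the announced characterization.

**Theorem 5.** (Exact range) *Let $\varphi:(0,\infty)\to[0,1]$ be nondecreasing. All methods from Description 1 are globally convergent on all problems satisfying Assumption A1 if and only if (C1) and (C2) hold.*

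We close with some consequences and limits of these results.

- The bound $\varphi(t)=1-\exp(-Kt^p)$, $p>0$, is admissible exactly for $p=1$. The bound $1-\exp(-Kt\log^p(2+t))$, $p\ge0$, is admissible exactly for $p\le3$.
- Among constant parameters $\beta\in[0,1]$, only the BFGS value guarantees global convergence. This remains true on convex problems with Lipschitz gradients.
- Condition (C1) is necessary under the smoothness and compactness assumptions of [9]. The example for (C2) has unbounded iterates and only a Lipschitz gradient. We have not proved that (C2) is necessary under those stronger assumptions.
- The exponents in Theorem 2 are not claimed to be optimal. Updates at rejected steps, and structured or partitioned updates, are not treated.

## References

[1] M. Al-Baali, R. Fletcher: Variational methods for non-linear least-squares. J. Oper. Res. Soc. 36 (1985) 405–421.

[2] D. Azagra, E. Le Gruyer, C. Mudarra: Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal. 274 (2018) 3003–3032.

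[3] R.H. Byrd, J. Nocedal, Y. Yuan: Global convergence of a class of quasi-Newton methods on convex problems. SIAM J. Numer. Anal. 24 (1987) 1171–1190.

[4] Y.-H. Dai: Convergence properties of the BFGS algorithm. SIAM J. Optim. 13 (2002) 693–701.

[5] Y. Diouane, M.L. Habiboullah, D. Orban: Complexity of trust-region methods in the presence of unbounded Hessian approximations. arXiv:2408.06243.

[6] R. Fletcher, C. Xu: Hybrid methods for nonlinear least squares. IMA J. Numer. Anal. 7 (1987) 371–389.

[7] G. Leconte, D. Orban: Complexity of trust-region methods with potentially unbounded Hessian approximations for smooth and nonsmooth optimization. arXiv:2312.15151.

[8] B. Liu, Z. Wang, Z. Wen, Y. Yuan, L. Zhang: On the nonconvergence of the DFP method. arXiv:2608.21708.

[9] L. Lukšan, C. Matonoha, J. Vlček: Hybrid methods for nonlinear least squares problems. Technical Report V-1246, Institute of Computer Science, Academy of Sciences of the Czech Republic, Prague, 2019.

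[10] M.J.D. Powell: Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In: Nonlinear Programming, SIAM–AMS Proceedings 9 (1976) 53–72.

[11] M.J.D. Powell: On the global convergence of trust region algorithms for unconstrained minimization. Math. Programming 29 (1984) 297–303.

[12] T. Steihaug: The conjugate gradient method and trust regions in large scale optimization. SIAM J. Numer. Anal. 20 (1983) 626–637.

[13] E.M. Stein: Singular Integrals and Differentiability Properties of Functions. Princeton University Press, 1970.

[14] Ph.L. Toint: Global convergence of a class of trust-region methods for nonconvex minimization in Hilbert space. IMA J. Numer. Anal. 8 (1988) 231–252.
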